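\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{claim}{Claim}

\newcommand{\Res}{\ensuremath{\mathsf{Res}}\xspace}
\newcommand{\tRes}[1]{\ensuremath{\mathsf{Res}^{*}(#1)}\xspace}
\newcommand{\tReslog}{\ensuremath{\mathsf{Res}^{*}(\mathsf{polylog})}\xspace}

\begin{document}
\centerline{\bf \Large Short $\tReslog$ and narrow \Res refutations: a proof by soundness}
\centerline{(a simpler proof of a theorem of Massimo Lauria)}
\bigskip
\noindent Claude. Autonomous unpublished manuscript
\bigskip

This note gives a short proof that a CNF of poly-logarithmic width has a \tReslog refutation of quasi-polynomial size exactly when it has a \Res refutation of poly-logarithmic width. The harder direction goes from short to narrow. We prove it the way one proves that the cut rule is sound: pick a true term in each premise, and observe that one of the two survives the cut. Here ``true'' means that the term can be added to a partial assignment without falsifying any clause that has a narrow derivation. The argument is one induction, it treats all cuts alike, and it never modifies the formula or the refutation. For the other direction we show that removing a resolvent from the initial clauses costs at most two leaves.

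\section*{References}

The theorem is from Lauria~\cite{lau13}, who answers a question of Thapen and points to~\cite{kra94,egm04} as precursors. His proof of the harder direction follows the size-width argument of Ben-Sasson and Wigderson~\cite{bw01}: restrict the subproofs, make them narrow, lift them back and compose them. It needs two different constructions, depending on which premise of the last cut has the smaller proof. One of them also rewrites a subproof and enlarges the formula.

Another route goes through space. A tree-like refutation can be carried out in space logarithmic in its size~\cite{et01}, and small space implies small width~\cite{ad08}. Filmus et al.~\cite[Theorem~3.7]{flmnv14} obtain the latter step for DNF lines by negating the memory configurations, reversing their order and filling the gaps with \Res derivations. See~\cite{pr22} for further equivalences between width, space and tree-like size.

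Our ingredients come from these works. The sets that we call safe, and their extension property, are due to Atserias and Dalmau~\cite{ad08}. Paying only for the smaller subtree is the idea behind the bounds of~\cite{bw01,et01}, and partial assignments are extended to satisfy DNF lines in the space lower bounds of~\cite{egm04}. What this note contributes is the induction hypothesis in Lemma~\ref{lmm:narrow}. It concerns a single line, and it makes restrictions, weakening, configurations and games unnecessary. Lemma~\ref{lmm:short} builds essentially the same refutation as~\cite{lau13}, with a shorter verification. None of the cited results is assumed below.

\section*{Preliminaries}

A \emph{term} is a nonempty set of literals, read as a conjunction. A DNF is a set of terms, read as a disjunction, and it is an $l$-DNF if each term has at most $l$ literals. A \emph{clause} is a $1$-DNF, its \emph{width} is its number of literals, and $\square$ is the empty clause. Negating all literals turns a term $T$ into a clause $\neg T$, and a nonempty clause $C$ into a term $\neg C$. A $k$-CNF is a set of clauses of width at most $k$. A set of literals \emph{falsifies} a clause if it contains the negation of every literal of the clause. Logarithms are in base $2$.

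We use the two proof systems of~\cite{lau13}. In both, a \emph{refutation} of a CNF $F$ is a derivation of $\square$ from $F$, and its \emph{size} is its number of lines.

\medskip

\textbf{\Res}: a derivation is a sequence of clauses, each one taken from $F$ or obtained from two earlier ones by the rule
$$
\frac{A \vee x \qquad B \vee \neg x}{A \vee B}.
$$
The width of the derivation is the largest width of its clauses.

\medskip

\textbf{$\tRes{l}$}: a derivation is a binary tree labelled by $l$-DNFs. Each leaf carries a clause of $F$ or an \emph{axiom} $T \vee \neg T$, and each internal node follows from its children by a \emph{cut}
$$
\frac{A \vee T \qquad B \vee \neg T}{A \vee B}.
$$
In both places $T$ is a term of at most $l$ literals. A derivation with $L$ leaves has size $2L-1$. Every term in it comes from a leaf, so for a $k$-CNF its number of symbols is polynomial in $L$, $k$ and $l$.

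\medskip

With $n$ the number of variables of $F$, \emph{poly-logarithmic} means at most $(\log n)^{O(1)}$ and \emph{quasi-polynomial} means at most $2^{(\log n)^{O(1)}}$. We write \tReslog for $\tRes{l}$ with $l$ poly-logarithmic.

\section*{Main statement}

\begin{theorem}[Lauria]\label{thm:main}
For a $k$-CNF $F$, with $k$ poly-logarithmic, the following are equivalent:
\begin{enumerate}
\item $F$ has a \tReslog refutation of quasi-polynomial size;
\item $F$ has a \Res refutation of poly-logarithmic width.
\end{enumerate}
\end{theorem}

The bound on $k$ is implicit in~\cite{lau13} and cannot be dropped, as $(x_{1}\vee\dots\vee x_{n})\wedge\neg x_{1}\wedge\dots\wedge\neg x_{n}$ shows. The two lemmas below hold for every $k$, with bounds at least as good as those of~\cite{lau13}.

\section*{Proof of the narrow \Res simulation}

The implication from 1 to 2 is a special case of the next lemma.

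\begin{lemma}\label{lmm:narrow}
A $k$-CNF $F$ that has a $\tRes{l}$ refutation with $L$ leaves has a \Res refutation of width at most $w=l\lfloor\log L\rfloor+\max\{k,l\}$.
\end{lemma}

\begin{proof}
Let $W\supseteq F$ be the set of clauses that \Res derives from $F$ in width at most $w$. Call a set of literals \emph{safe} if it contains no two opposite literals and falsifies no clause of $W$. Subsets of safe sets are safe.

\begin{claim}
Let $D$ have a $\tRes{l}$ derivation from $F$ with $M$ leaves, and let $\alpha$ be a safe set with
$$
|\alpha|+l\lfloor\log M\rfloor+\max\{k,l\}\leq w .
$$
Then $\alpha\cup P$ is safe for some term $P$ of $D$.
\end{claim}

Since $\square$ has no terms, the claim for $D=\square$ and $M=L$ shows that the empty set is not safe. This means that $\square\in W$, as required. We prove the claim by induction on the derivation.

\medskip

\textbf{(Leaf)}: If $\beta$ is safe, $|\beta|\leq w$, and the variable $x$ does not occur in $\beta$, then $\beta\cup\{\neg x\}$ or $\beta\cup\{x\}$ is safe. Otherwise $W$ would contain clauses $A\vee x$ and $B\vee\neg x$ with $A$ and $B$ falsified by $\beta$. Their resolvent $A\vee B$ would have width at most $|\beta|\leq w$, so $\beta$ would falsify a clause of $W$.

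The leaf $D$ has at most $\max\{k,l\}\leq w-|\alpha|$ variables. Hence we can extend $\alpha$, one variable at a time, to a safe set $\beta$ that assigns all of them. As $D$ is a tautology or a clause of $W$, it is true under $\beta$. So $\alpha\cup P\subseteq\beta$ for some term $P$ of $D$.

\medskip

\textbf{(Cut)}: Name the premises $D_{1}$ and $D_{2}$ so that the derivation of $D_{2}$ has at most $M/2$ leaves. By induction, $\alpha\cup P$ is safe for some term $P$ of $D_{1}$. We have added at most $l$ literals, and halving $M$ lowers $l\lfloor\log M\rfloor$ by $l$. So by induction again, $\alpha\cup P\cup Q$ is safe for some term $Q$ of $D_{2}$.

One of $P$ and $Q$ is a term of $D$. Otherwise one of them would be the cut term $T$ and the other a literal of $\neg T$, and $P\cup Q$ would contain opposite literals. Since both $\alpha\cup P$ and $\alpha\cup Q$ are safe, we are done.
\end{proof}

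The proof does not depend on the economical choice of rules. Suppose that $A\vee B\vee(T\wedge T')$ is inferred from $A\vee T$ and $B\vee T'$ by AND introduction. Then $P\cup Q$ again contains a term of the conclusion, which is all we need. For weakening and AND elimination, every term of the premise contains a term of the conclusion, so the claim passes directly from one to the other. Lemma~\ref{lmm:narrow} therefore holds with the same bound when these rules are allowed on $l$-DNFs.

\section*{Proof of the short $\tRes{l}$ simulation}

There are at most $(2n+1)^{w}$ clauses of width at most $w$. Once repeated clauses are deleted, a \Res refutation of poly-logarithmic width therefore has quasi-polynomial size. The next lemma then yields the implication from 2 to 1, and completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lmm:short}
Let $w\geq 1$. A CNF $F$ that has a \Res refutation of width at most $w$ with $r$ inferences has a $\tRes{w}$ refutation with at most $2r+1$ leaves.
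\end{lemma}

\begin{proof}
We use induction on $r$, for all $F$ at once. If $r=0$ then $\square\in F$ and one leaf suffices. Otherwise let $C$ be the first inferred clause. A resolution step is a cut, so $C$ has a $\tRes{w}$ derivation from $F$ with two leaves. We may thus assume $C\neq\square$.

Refuting $F\cup\{C\}$ takes only $r-1$ inferences, so this formula has a $\tRes{w}$ refutation with at most $2r-1$ leaves. Replace each leaf labelled $C$ by the axiom $\neg C\vee C$, and perform the same cuts. Each line stays as it was or gains the term $\neg C$, so we obtain a derivation from $F$ of either $\square$ or $\neg C$. In the latter case, one cut with the two-leaf derivation of $C$ gives $\square$.
\end{proof}

\end{document}
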